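\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathpazo}
\usepackage{microtype}
\usepackage{sectsty}
\allsectionsfont{\sffamily}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\itemi}{($i$)}
\newcommand{\ii}{($ii$)}
\newcommand{\iii}{($iii$)}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}

\begin{document}

\title{Optimal Control on Positive Cones\\ without Value Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A short proof is given of the main theorem of Pates and Rantzer on optimal
control over a proper cone. The theorem assumes cone preserving linear
dynamics, a linear cost from the interior of the dual cone, and linear
dependence on the state of the minimum over the input. It asserts that three
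conditions are equivalent: the optimal cost is finite, the Bellman equation
has a non-negative linear solution, and a certain convex program is bounded.
The proof uses one telescoping sum and one maximization of a linear function
over a compact set. It needs no value iteration, no continuity of the Bellman
operator and no results from dynamic programming.
\end{abstract}

\section*{Notation}

For a cone $\cP\subseteq\R^{n+m}$, write
\begin{align*}
  \cP^*&=\{(\eta,\mu):\eta^\top x+\mu^\top u\ge0\text{ for all }(x,u)\in\cP\},\\
  \cX&=\{x\in\R^n:(x,u)\in\cP\text{ for some }u\}
\end{align*}
for its dual cone and its set of admissible states. A proper cone is one that
is closed, convex and pointed, with non-empty interior. For
$\lambda,\lambda'\in\R^n$, the relation $\lambda\preceq\lambda'$ means that
$\lambda^\top x\le\lambda'^\top x$ for all $x\in\cX$. Thus $\lambda\succeq0$
is the same as $(\lambda,0)\in\cP^*$.

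\section{Introduction}

The subject of this note is the problem
\begin{align}
  \text{Minimize}\quad&\sum_{t=0}^\infty\ell(x(t),u(t))
  \text{ over }\{u(t)\}_{t=0}^\infty\label{eq:problem}\\
  \text{subject to}\quad&x(t+1)=Ax(t)+Bu(t),\notag\\
  &(x(t),u(t))\in\cP,\quad x(0)=x_0,\notag
\end{align}
where $\ell(x,u)=s^\top x+r^\top u$. A sequence that meets the constraints
will be called a trajectory, and the sum will be called its cost.

Pates and Rantzer \cite{PR} gave conditions under which the value of
\eqref{eq:problem} is linear in $x_0$ and can be found by convex optimization.
Their theorem unites linear quadratic control \cite{Kal} with the explicit
solution for positive systems in \cite{Ran22}. It is proved by value iteration,
with the help of a convergence estimate from \cite{Ran06}. On the positive
orthant, Li and Rantzer \cite{LR} derive related results from the general theory
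of non-negative costs and the Perron--Frobenius theorem. Li and Bertsekas
\cite{LB} allow nonlinear dynamics on the orthant, using value iteration and a
continuity assumption on the Bellman operator. Recently, Al Ahdab and Leth
\cite{AL} have studied the corresponding recursion for risk-sensitive problems
on cones.

Two classical ideas will be used instead. The first is to sum a dissipation
inequality along a trajectory, as in Willems \cite{Wil}; see \cite{Bam,Bri}
for related duality arguments on matrix cones. The second is that a maximal
solution of $\lambda\preceq T\lambda$, for monotone $T$, solves
$\lambda=T\lambda$. This underlies the fixed point theorems of Tarski
\cite{Tar} and of Abian and Brown \cite{AB}. It is also familiar from linear
programming for Markov decision processes \cite{Put} and from semi-definite
programming for Riccati equations \cite{AZ}.

The aim here is to show that these two ideas suffice for the whole of
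\cite[Theorem~1]{PR}, under its original assumptions. The proof is
self-contained and invokes none of the results just cited.

\section{Main Result}

\begin{thm}[Pates and Rantzer]\label{thm:main}
Consider a proper cone $\cP\subseteq\R^{n+m}$ and data $A\in\R^{n\times n}$,
$B\in\R^{n\times m}$, $s\in\R^n$, $r\in\R^m$ with these properties:
\begin{itemize}
\item[(a)] $Ax+Bu\in\cX$ whenever $(x,u)\in\cP$.
\item[(b)] $(s,r)$ lies in the interior of $\cP^*$.
\item[(c)] There is a map $\phi:\R^m\to\R^n$ such that, whenever
  $(\eta,\mu)\in\cP^*$ and $x\in\cX$,
  \[
    \phi(\mu)^\top x=\min_{u:(x,u)\in\cP}\mu^\top u.
  \]
\end{itemize}
Then the conditions below are equivalent:
\begin{itemize}
\item[\itemi] The value of \eqref{eq:problem} is finite for every $x_0\in\cX$.
\item[\ii] Some $\lambda_*\succeq0$ satisfies
  $\lambda_*=s+A^\top\lambda_*+\phi(r+B^\top\lambda_*)$.
\item[\iii] For every $x_0\in\cX$, the value of the following program is finite:
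  \begin{align*}
    \text{Maximize }&\lambda^\top x_0\text{ over }(\lambda,0)\in\cP^*\\
    \text{subject to }&(s+A^\top\lambda-\lambda,\;r+B^\top\lambda)\in\cP^*.
  \end{align*}
\end{itemize}
If $\lambda_*$ is as in \ii{} and $x_0\in\cX$, then both optimization problems
attain the value $\lambda_*^\top x_0$. Furthermore, a trajectory is optimal
exactly when each $u(t)$ minimizes $(r+B^\top\lambda_*)^\top u$ subject to
$(x(t),u)\in\cP$.
\end{thm}

\begin{proof}
Put $T\lambda=s+A^\top\lambda+\phi(r+B^\top\lambda)$. For $\lambda\succeq0$,
the function $\ell(x,u)+\lambda^\top(Ax+Bu)$ is non-negative on $\cP$ by (a)
and (b). This says that $(s+A^\top\lambda,r+B^\top\lambda)\in\cP^*$, so (c) gives
\begin{equation}\label{eq:T}
  (T\lambda)^\top x=\min_{u:(x,u)\in\cP}
  \left[\ell(x,u)+\lambda^\top(Ax+Bu)\right],\qquad x\in\cX.
\end{equation}
Hence $0\preceq\lambda\preceq\lambda'$ implies $T\lambda\preceq T\lambda'$, by
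(a), and the feasible set in \iii{} is
\[
  \cF=\{\lambda:0\preceq\lambda\preceq T\lambda\}.
\]
For $\lambda\in\cF$ and any trajectory, \eqref{eq:T} gives
$\lambda^\top x(t)\le\ell(x(t),u(t))+\lambda^\top x(t+1)$. These inequalities
add up to
\begin{equation}\label{eq:sum}
  \lambda^\top x_0\le\sum_{t=0}^{N-1}\ell(x(t),u(t))+\lambda^\top x(N).
\end{equation}

\itemi$\implies$\iii: Take $\lambda\in\cF$ and a trajectory of finite cost.
By (b), $(s-\varepsilon\lambda,r)\in\cP^*$ for some $\varepsilon>0$, so
\[
  0\le\varepsilon\lambda^\top x(N)\le\ell(x(N),u(N))\to0.
\]
Letting $N\to\infty$ in \eqref{eq:sum} shows that $\lambda^\top x_0$ is at
most the cost. Since $0\in\cF$, the program has a finite value.

\iii$\implies$\ii: Since $\cP$ has an interior point, $\cX$ contains a basis
$e_1,\ldots,e_n$ of $\R^n$. By \iii, each coordinate $\lambda^\top e_i\ge0$ is
bounded on $\cF$. Moreover $0\in\cF$, and $\cF$ is closed because $\cP^*$ is.
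Therefore $\sum_i\lambda^\top e_i$ attains its maximum over $\cF$ at some
$\lambda_*$. Monotonicity of $T$ gives
\[
  0\preceq\lambda_*\preceq T\lambda_*\preceq T(T\lambda_*),
\]
so $T\lambda_*\in\cF$ as well. The non-negative numbers
$(T\lambda_*-\lambda_*)^\top e_i$ then have a non-positive sum. They all
vanish, and $T\lambda_*=\lambda_*$.

\ii$\implies$\itemi: Starting from $x_0\in\cX$, let each $u(t)$ minimize
$(r+B^\top\lambda_*)^\top u$ subject to $(x(t),u)\in\cP$. This is possible by
(a) and (c), and is the same as attaining the minimum in \eqref{eq:T} with
$\lambda=\lambda_*$. As $T\lambda_*=\lambda_*$, equality holds in
\eqref{eq:sum}. Since $\lambda_*^\top x(N)\ge0$, the cost is at most
$\lambda_*^\top x_0$.

Finally, $\lambda_*\in\cF$, so the first and third steps give
\[
  \lambda_*^\top x_0\le\text{value in \iii}\le\text{value in \itemi}
  \le\text{cost of this trajectory}\le\lambda_*^\top x_0,
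\]
with equality throughout. If another trajectory of finite cost misses the
minimum by $\delta>0$ at time $t$, then \eqref{eq:sum} with
$\lambda=\lambda_*$ has slack at least $\delta$ for all $N>t$. Its cost is
then at least $\lambda_*^\top x_0+\delta$, so it is not optimal.
\end{proof}

The argument in \cite{PR} revolves around the sequence
$\lambda_{k+1}=T\lambda_k$. One induction shows that the value iterates are
linear, and another compares them with a fixed point. The limit must solve
the equation in \ii, which is a continuity property of $T$. It must also be
the infinite horizon value, which is a fact from dynamic programming. The step
from \ii{} to \iii{} rests on the convergence rate in
\cite[Proposition~2]{Ran06}. None of these five ingredients appears above.
The sequence is replaced by a single application of $T$ to a maximizer, and
the convergence rate by the fact that the terms of a convergent series tend to
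zero.

The proof also shows how little is asked of the cone and the cost. The next
statement records this.

\begin{thm}\label{thm:weak}
Let $\cP\subseteq\R^{n+m}$ be any cone for which $\cX$ spans $\R^n$. Assume
(a), (c) and $(s,r)\in\cP^*$. Then
\textup{\iii}$\implies$\textup{\ii}$\implies$\textup{\itemi}. If in addition
$x(t)\to0$ along every trajectory of finite cost, then all conclusions of
Theorem~\ref{thm:main} hold.
\end{thm}

\begin{proof}
The dual of any cone is closed, and properness was used only to find a basis
in $\cX$. Beyond $(s,r)\in\cP^*$, assumption (b) was used only to obtain
$\lambda^\top x(N)\to0$ along trajectories of finite cost. That limit plays no
part in \iii$\implies$\ii$\implies$\itemi, and it is immediate when
$x(N)\to0$.
\end{proof}

\section{Examples}

\subsection{The Riccati Equation}

Let $\cP$ be a cone of positive semi-definite matrices, with the leading
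diagonal block as the state, as in \cite[Section~3.1]{PR}. For dynamics
$(F,G)$ and a positive definite cost matrix with blocks $S$, $R_1$, $R_2$, the
operator $T$ is the Riccati map
\[
  T\Lambda=S+F^\top\Lambda F
  -(R_1+F^\top\Lambda G)(R_2+G^\top\Lambda G)^{-1}(R_1+F^\top\Lambda G)^\top,
\]
and $\cF$ consists of the matrices $\Lambda\succeq0$ with
\[
  \begin{bmatrix}S-\Lambda&R_1\\R_1^\top&R_2\end{bmatrix}
  +\begin{bmatrix}F^\top\\G^\top\end{bmatrix}\Lambda
  \begin{bmatrix}F&G\end{bmatrix}\succeq0.
\]
The step \iii$\implies$\ii{} now has a familiar form. When $\cF$ is bounded, an
element of largest trace solves the Riccati equation, since otherwise one
application of $T$ would increase the trace without leaving $\cF$. The
semi-definite order is not a lattice order in dimension two or more, so
Tarski's theorem does not apply directly. Compactness takes its place.

\subsection{Positive Systems}

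Let $\cP=\{(x,u):x\ge0,\ |u|\le Ex\}$, where $E\ge0$, $A\ge|B|E$ and
$s\ge E^\top|r|$, all entrywise. Then $\cX$ is the orthant and
$\phi(\mu)=-E^\top|\mu|$. With the standard basis, the function maximized in
the proof is $\sum_i\lambda_i$, the objective of the linear program in
\cite{Ran22}.

In place of (b), assume the observability condition of
\cite[Assumption~4.1]{LR}, namely that every entry of
\[
  w^\top=(s-E^\top|r|)^\top\sum_{k=0}^{n-1}(A-|B|E)^k
\]
is positive. Every trajectory satisfies $x(t+1)\ge(A-|B|E)x(t)$ and
$\ell(x(t),u(t))\ge(s-E^\top|r|)^\top x(t)$. The $n$ stage costs starting at
time $t$ therefore add up to at least $w^\top x(t)$, and finite cost forces
$x(t)\to0$. Theorem~\ref{thm:weak} then recovers \cite[Proposition~3]{LR}:
the optimal cost is finite on the orthant exactly when the equation in \ii{}
has a non-negative solution, and that solution is unique and gives the optimal
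cost.

Some condition beyond $(s,r)\in\cP^*$ is needed for \itemi$\implies$\iii. In
the scalar case $A=2$, $B=E=s=r=1$ of \cite[Example~4.1]{LR}, the input $u=-x$
has zero cost. However, $T\lambda=\lambda$ for all $\lambda\ge0$, so the
program in \iii{} is unbounded for $x_0>0$.

\section{Conclusions}

The theorem of Pates and Rantzer follows from two facts about the feasible set
of its convex program. Every element bounds the cost from below, and when the
set is bounded, a suitably chosen maximizer solves the Bellman equation.
Interiority of the cost is needed only for the first fact, and linearity of the
minimum over the input makes the second a finite-dimensional compactness
argument.

\end{document}
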